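\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{definition}[equation]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rb}{\overline{R}}

\title{A General Reduction from Expected to Strong Uniform Convergence in Learning Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is often easy to bound the error of a learning algorithm in expectation, and much harder to bound it with high probability at all times simultaneously. The usual arguments either depend on the particular algorithm or multiply the sample size by $\log(1/\delta)$, and they pay a factor $\log\log t$ for a union bound over time.

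We give a black-box reduction for every learning problem with a bounded loss in Vapnik's general setting. Suppose that some algorithm has expected excess risk at most $R(t)$ on every distribution. Resampling it gives a parameter-free algorithm whose excess risk, with probability $1-\delta$, is $O(\Rb(t)+\sqrt{\log(3/\delta)/t})$ for all $t$ at once, where $\Rb$ is the running average of $R$. The confidence term is additive and there is no iterated logarithm. We assume no convexity, stability or uniform convergence. The reason is that learnability alone prevents a distribution from being hard at many scales. We also show that $t^{-1/2}$ is the exact threshold for this phenomenon: for an expected rate $t^{-a}$ with $1/2<a\le1$, the best time-uniform rate that can be guaranteed is $(t^{-1}\log\log t)^a$.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}
A learning algorithm turns a stream of samples into a stream of hypotheses, so its excess risk is a stochastic process. The simplest guarantee for this process bounds its expectation. A much stronger one is \emph{strong uniform convergence}: a curve that, with probability $1-\delta$, the process never crosses. Such a guarantee remains valid under any stopping rule.

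Chou, Sandhu, Wang and Yu~\cite{CSWY} gave a framework for passing from an expectation analysis to strong uniform convergence. It requires an explicit recursion, and its moment conditions must be checked for each algorithm. Their time-uniform rates for stochastic gradient descent (SGD) and for principal component analysis (PCA) contain the factor $\log(1/\delta)+\log\log t$.

We ask whether this passage can be made once for all learning problems, and what it costs. A small puzzle shows that the expected answer to the second question can be wrong.

\subsection{A warm-up puzzle about a biased coin}
A coin shows $\pm1$ with unknown mean $b>0$. After $t$ flips with sum $S_t$, we predict the next flip by the sign of $S_t$. Our excess error is $b$ if the sign is wrong, and $0$ otherwise. Which curve bounds this error at all times?

The law of the iterated logarithm suggests $\sqrt{t^{-1}\log\log t}$. However, $\exp(-bS_t+b^2t/2)$ is a supermartingale. By Ville's inequality, with probability $1-\delta$ we never have both $S_t\le0$ and $b^2t/2\ge\log(1/\delta)$. So the excess error is always at most $\sqrt{2\log(1/\delta)/t}$.

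The iterated logarithm disappears because this coin is hard at only one time scale, $t\approx b^{-2}$. In a general learning problem there are infinitely many hypotheses, and each time scale could bring a new hard comparison. Our main message is that learnability rules this out.

\subsection{The main theorem and a running example}\label{sec:setup}
We work in the general setting of learning~\cite{Vap,SSSS}. A \emph{problem} is a loss $\ell:\cW\times\cZ\to[0,1]$. For a distribution $P$ on $\cZ$, put
\[
F_P(w)=\E_{z\sim P}\,\ell(w,z),\qquad F_P^*=\inf_{w\in\cW}F_P(w),\qquad \Delta_P(w)=F_P(w)-F_P^*.
\]
For a tuple $S$ of points, $F_S$, $F_S^*$ and $\Delta_S$ refer to its empirical distribution. The risk of a mixture of hypotheses is the average of their risks.

\begin{definition}[Rate]
Let $R:\{0,1,\dots\}\to[0,1]$ be nonincreasing with $R(0)=1$. A possibly randomized algorithm $A$ with outputs in $\cW$ has \emph{rate} $R$ if $\E_{S\sim P^m}\Delta_P(A(S))\le R(m)$ for every $P$ and every $m\ge1$. We write
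\[
\Rb(t)=\frac1t\sum_{m=0}^{t-1}R(m).
\]
\end{definition}

For polynomial rates $R(t)=\min\{1,Dt^{-a}\}$ with $D\ge1$ and $0<a<1$, we have $\Rb(t)\le 2R(t)/(1-a)$.

\paragraph{Running example: SGD for convex losses.}
Let $\cW$ be a closed convex set of diameter $D$ in a separable Hilbert space, and let each $f(\cdot,z)$ be convex and $G$-Lipschitz. Put $\ell(w,z)=(f(w,z)-\inf_vf(v,z))/(GD)$. The textbook expectation analysis shows that averaged projected SGD has rate $R(m)=m^{-1/2}$.

\paragraph{The reduction.}
A \emph{trial} on a tuple $U$ of $2n$ points produces a pair $(w,O)$ as follows.
\begin{enumerate}
\item Draw $n$ positions of $U$ uniformly with replacement. Run $A$ on the corresponding points, and call its output $w$.
\item Choose a uniformly random set of $n$ positions among those that were not drawn. The corresponding points form the \emph{out-of-bag sample} $O$.
\end{enumerate}
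To \emph{score} a trial, run $A$ independently $n$ more times, each time on $n$ draws with replacement from $O$. If the outputs are $v_1,\dots,v_n$, the score is $F_O(w)-\min_iF_O(v_i)$.

At each time $2n$, where $n\in\{1,2,4,\dots\}$, perform $n$ independent trials on the first $2n$ samples. We consider two output rules.
\begin{itemize}
\item \textbf{Bagging} outputs the uniform mixture of the $n$ hypotheses. It does not use the scores.
\item \textbf{Certified resampling} outputs a single hypothesis, from a trial chosen uniformly among the $\lceil n/2\rceil$ trials with the lowest scores.
\end{itemize}
This output is used at all times $2n\le t<4n$, and the output at time $1$ is arbitrary. Neither rule knows $R$, $\delta$ or a horizon.

\begin{theorem}[Strong uniform convergence for every learning problem]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $A$ have rate $R$ for some problem, and let $\hat w_t$ be the output of either rule on an i.i.d.\ stream from $P$. For every $P$ and every $\delta\in(0,1)$,
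\[
\Pr\left[\exists t\ge1,\ \Delta_P(\hat w_t)>C\left(\Rb(t)+\sqrt{\frac{\log(3/\delta)}{t}}\right)\right]<\delta .
\]
Moreover, $\limsup_{t\to\infty}\Delta_P(\hat w_t)/(\Rb(t)+t^{-1/2})\le C$ almost surely.
\end{theorem}

By the standard two-point testing bound, the confidence term is already necessary at a single time in the coin puzzle. We make no attempt to optimize constants.

\subsection{The union bound problem}
The usual proof of a time-uniform bound gives the $k$-th doubling interval a failure probability $\delta_k$ fixed in advance. Summability forces $\delta_k\to0$, and the choice $\delta_k\approx\delta/k^2$ produces the $\log\log t$. With a black-box learner, the standard way to reach confidence $1-\delta_k$ is to divide the data among $\log(1/\delta_k)$ independent runs. This multiplies the sample complexity by $\log(1/\delta_k)$.

To avoid these losses, the allocation of failure probability has to depend on the unknown distribution. We also need to show that most scales require very little of it. Uniform convergence cannot provide this in general. In the running example it is false, and an empirical risk minimizer can have constant excess risk at every sample size~\cite{SSSS}.

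\subsection{Tackling the union bound problem using resampling}
The guarantee of $A$ holds for every distribution, and in particular for the empirical distribution of every data set, however atypical. We draw two consequences from this.

First, on \emph{every} data set, the hypothesis $w$ of a typical trial nearly minimizes the empirical risk on $O$. When the data are i.i.d., $w$ is also independent of $O$. We may therefore compare $w$ on $O$ with any better hypothesis that we like, without a union bound over $\cW$.

Second, the near-optimal hypotheses have small packing numbers in $L_2(P)$, even when $\cW$ does not. It follows that, at most scales, every bad hypothesis is close to a much better one. Comparing these two has small variance, so such a scale uses almost none of the failure probability.

\subsection{The general price of strong uniform convergence}
Theorem~\ref{thm:main} shows that strong uniform convergence is free at the rate $t^{-1/2}$ and at slower polynomial rates. Our second theorem shows that this threshold is exact, and determines the price beyond it.

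\begin{theorem}[Fast rates]\label{thm:fast}
There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}
\item (Upper bound) Let $A$ have rate $R$, and put $m_t=\lfloor ct/(\log(3/\delta)+\log\log(t+2))\rfloor$. For every $P$ and $\delta$, with probability at least $1-\delta$, certified resampling satisfies
\[
\Delta_P(\hat w_t)\le C\big(\Rb(t)+R(m_t)+1/m_t\big)\quad\text{for all $t$ with $m_t\ge1$.}
\]
A black-box algorithm that knows $\delta$ achieves this without the term $\Rb(t)$.
\item (Lower bound) Let $R:[1,\infty)\to(0,1]$ be such that $tR(t)$ is nondecreasing, and $\sqrt t\,R(t)$ is nonincreasing with limit $0$. There is a problem that is learnable at rate $R$, and for which every algorithm has a distribution $P$ with
\[
\limsup_{t\to\infty}\Delta_P(\hat w_t)/R(t)=\infty\quad\text{almost surely.}
\]
If $R(t)=t^{-a}$ with $1/2<a\le1$, then even $\limsup_t\Delta_P(\hat w_t)\,(t/\log\log t)^a\ge c$ almost surely.
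\end{enumerate}
\end{theorem}

In each of the following examples, the only input is a bound in expectation.

\paragraph{A textbook example: SGD for convex losses.}
In the running example, replace the bagged mixture by its mean. By Jensen's inequality, this point has error $O(GD\sqrt{\log(3/\delta)/t})$ at all times, in any dimension. For strongly convex Lipschitz losses, $R(m)=O(1/m)$~\cite{RSS}. Theorem~\ref{thm:fast} then gives a black-box algorithm with the rate $(\log(1/\delta)+\log\log t)/t$ that \cite{RSS,CSWY} prove for SGD itself.

\paragraph{A non-convex example: gap-free $k$-PCA.}
Let $\cW$ consist of the orthogonal projections of rank $k$, and let $\ell(\Pi,z)=\|z\|^2-\|\Pi z\|^2$ for $\|z\|\le1$. Let $\Sigma$ and $\hat\Sigma$ be the true and empirical second-moment matrices. Empirical PCA has excess risk at most $\langle\Sigma-\hat\Sigma,\Pi^*-\hat\Pi\rangle\le\sqrt{2k}\,\|\Sigma-\hat\Sigma\|_F$, whose expectation is at most $\sqrt{2k/m}$. Certified resampling therefore has excess risk $O(\sqrt{(k+\log(3/\delta))/t})$ at all times, with no dependence on the dimension or on an eigengap.

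\paragraph{An example without geometric structure: stable algorithms.}
For an approximate empirical risk minimizer, the expected excess risk is at most its optimization error plus its on-average replace-one stability~\cite{SSSS}. Theorem~\ref{thm:main} converts any distribution-free bound of this kind. Uniform stability is not needed.

\paragraph{Scope.}
The reduction stores the sample and uses the guarantee of $A$ on all distributions. It does not cover bandit feedback, gradient oracles that do not come from sample losses, or improper learners whose outputs lie outside the benchmark class $\cW$.

\subsection{Related work}
Time-uniform concentration with an iterated logarithm is well developed~\cite{HRMS}. For iterative algorithms, bounds of this kind appear in \cite{RSS,CSWY,PRS}, and data-adaptive versions appear in \cite{ALBJ,BR}. Li, Chen and Wang~\cite{LCW} determine the time-uniform overhead for the last iterate of SGD on smooth convex objectives. These works analyze particular dynamics or classes of recursions. Farrell~\cite{Far} and Duchi and Haque~\cite{DH} show that an iterated logarithm is necessary in sequential testing and in parameter estimation. Our lower bound uses the idea of a nested sequence of tests from \cite{DH}.

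Confidence boosting by repetition and validation is classical~\cite{HKLW,SSSS}. Bagging is due to Breiman~\cite{Bre}, and Larsen~\cite{Lar} proved it optimal for realizable binary classification. Aden-Ali et al.~\cite{ACSZ} and Dughmi, Kalayci and York~\cite{DKY} obtain additive confidence terms at a fixed sample size, starting from a leave-one-out guarantee on every data set. We start from an ordinary bound in expectation and cover all sample sizes at once.

Two earlier ideas enter the main proof. Running a learner on an empirical distribution in order to control the optimal empirical risk comes from the converse lemma of Shalev-Shwartz, Shamir, Srebro and Sridharan~\cite{SSSS}. Measuring the distance from one sublevel set of the risk to a smaller one comes from Koltchinskii's treatment of multiple minima~\cite{Kol}.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} collects tools and proves the overfitting lemma. Section~\ref{sec:framework} develops the reduction in three steps, and Section~\ref{sec:analysis} proves Theorem~\ref{thm:main}. The appendices prove Theorem~\ref{thm:fast}.

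\section{Preliminaries}\label{sec:prelim}
\paragraph{Notations.}
We fix a problem and an algorithm $A$ of rate $R$. We drop the subscript $P$ for the true distribution. Let $\rho(w,v)$ be the standard deviation of $\ell(w,z)-\ell(v,z)$ under $P$. This is a pseudometric bounded by $1$. Note that $R(n)\le\Rb(n)$ and that $n\Rb(n)$ is nondecreasing. We assume that $\ell$, $A$ and $S\mapsto F_S^*$ are measurable. Logarithms are natural.

\subsection{Concentration and minoration inequalities}
Besides the usual Chernoff and Hoeffding bounds, we use two known inequalities.

\begin{lemma}[Bernstein's inequality]\label{lem:bern}
Let $X_1,\dots,X_n$ be i.i.d.\ in $[-1,1]$, with mean $\mu$ and variance at most $\sigma^2$. For $u>0$,
\[
\Pr\Big[\frac1n\sum_iX_i\le\mu-u\Big]\le\exp\Big(-\frac{nu^2}{2\sigma^2+4u/3}\Big).
\]
\end{lemma}

\begin{lemma}[Sudakov minoration for Bernoulli processes~\cite{Tal93,Tal14}]\label{lem:sud}
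There is an absolute constant $c_0>0$ with the following property. Let $b_1,\dots,b_M\in\mathbb R^m$ satisfy $\|b_i\|_\infty\le B$ for all $i$, and $\|b_i-b_{i'}\|_2\ge a$ for $i\ne i'$. If $\sigma$ is uniform on $\{\pm1\}^m$, then
\[
\E\max_i\langle\sigma,b_i\rangle\ge c_0\min\{a\sqrt{\log M},\ a^2/B\}.
\]
\end{lemma}

\subsection{The overfitting lemma}
An empirical minimizer can have very bad risk. The next lemma shows that the minimum \emph{value} of the empirical risk is nevertheless accurate.

\begin{lemma}[The overfitting lemma]\label{lem:overfit}
Let $S_j$ consist of either
\begin{enumerate}
\item $j$ independent draws from a distribution $Q$, or
\item $j$ draws without replacement from a tuple $U$ of length $N\ge j$, whose empirical distribution is $Q$.
\end{enumerate}
Then $\gamma(j):=F_Q^*-\E F^*_{S_j}$ satisfies $0\le\gamma(j)\le6\Rb(j)$.
\end{lemma}

\begin{proof}
Since $\E F_{S_j}(w)=F_Q(w)$ for every fixed $w$, we have $\gamma(j)\ge0$. Also $\gamma(1)\le1$.

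Let $j\ge2$ and $m=\lfloor j/2\rfloor$. Draw $m$ positions of $S_j$ with replacement, and let $w$ be the output of $A$ on the corresponding points. The guarantee of $A$ for the empirical distribution of $S_j$ gives
\begin{equation}\label{eq:up}
\E F_{S_j}(w)\le F_Q^*-\gamma(j)+R(m).
\end{equation}
Let $I$ be the subtuple at the distinct positions drawn, and let $i\le m$ be its length. Given $i$, the tuple $I$ is distributed as $S_i$.

Condition on $I$ and $w$; in case 2, this includes the positions of $I$ in $U$. The other $j-i$ points of $S_j$ are independent draws from $Q$ in case 1. In case 2 they form a uniformly random subset of $U\setminus I$. In both cases,
\[
\E[F_{S_j}(w)\mid I,w]=\alpha F_I(w)+(1-\alpha)F_Q(w)\ge\alpha F_I^*+(1-\alpha)F_Q^*,
\]
where $\alpha=i/j$ in case 1 and $\alpha=1-\frac{1-i/j}{1-i/N}$ in case 2. The number $\alpha$ depends only on $i$ and lies in $[0,i/j]$. Hence $\E F_{S_j}(w)\ge F_Q^*-\E[i\gamma(i)]/j$. Together with \eqref{eq:up}, this gives the recursion
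\[
j\gamma(j)\le jR(m)+\max_{1\le i\le m}i\gamma(i).
\]
Since $j\le3m\le6\lceil m/2\rceil$ and $R$ is nonincreasing, $jR(m)\le6\sum_{l=\lfloor m/2\rfloor+1}^mR(l)$. By induction,
\[
j\gamma(j)\le1+6\sum_{l=1}^{\lfloor j/2\rfloor}R(l)\le6j\Rb(j).\qedhere
\]
\end{proof}

\section{Our General Reduction}\label{sec:framework}
The analysis has three steps. The out-of-bag analysis shows that a typical trial looks good on $O$. The packing analysis bounds the size of the set of near-optimal hypotheses. The scale analysis uses this to bound the total probability, over all scales, that a bad hypothesis looks good.

\subsection{Step 1: Out-of-bag analysis}
\begin{lemma}\label{lem:oob}
For every fixed tuple $U$ of $2n$ points, a trial satisfies $\E\,\Delta_O(w)\le14\Rb(n)$. If instead $U\sim P^{2n}$, then $O\sim P^n$ and $O$ is independent of $w$.
\end{lemma}

\begin{proof}
The second claim holds because the positions are chosen independently of the data, and $O$ uses no position seen by $A$.

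For the first, let $I$ be the subtuple at the $i\le n$ distinct positions drawn. Splitting the total loss on $U$ gives
\[
(2n-i)\big(F_{U\setminus I}(w)-F_U^*\big)=2n\Delta_U(w)+i\big(F_U^*-F_I(w)\big)\le2n\Delta_U(w)+i(F_U^*-F_I^*).
\]
Given $I$ and $w$, the mean of $F_O(w)$ is $F_{U\setminus I}(w)$. Given $i$, the set of positions of $I$ is uniform. Divide by $2n-i\ge n$ and take expectations. With $\gamma\ge0$ as in case 2 of Lemma~\ref{lem:overfit}, we obtain
\[
\E F_O(w)-F_U^*\le2R(n)+\frac1n\max_{i\le n}i\gamma(i)\le8\Rb(n).
\]
The positions of $O$ form a uniformly random $n$-subset, so $F_U^*-\E F_O^*\le6\Rb(n)$ by the same lemma. Adding the two bounds proves the claim.
\end{proof}

There is no exceptional event for $U$ in this lemma. Repeating trials on the same data therefore increases the confidence without using more samples.

\subsection{Step 2: Packing analysis}
\begin{lemma}\label{lem:pack}
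There is an absolute constant $C_1\ge1$ with the following property. Let $m\ge1$ be an integer, let $x\ge\max\{\Rb(m),m^{-1/2}\}$, and let $r>0$ satisfy $C_1x\le r^2\le1$. If $w_1,\dots,w_M$ satisfy $\Delta(w_i)\le x$ for all $i$, and $\rho(w_i,w_{i'})\ge r$ for $i\ne i'$, then
\[
M\le2\exp(C_1mx^2/r^2).
\]
\end{lemma}

\begin{proof}
First assume that $M\ge3$ and $\log M\le mr^2/64$. Put $f_i(z)=F(w_i)-\ell(w_i,z)$. For $S=(z_1,\dots,z_m)\sim P^m$ and every $i$,
\[
F_S^*\le F_S(w_i)\le F^*+x-\frac1m\sum_sf_i(z_s).
\]
Case 1 of Lemma~\ref{lem:overfit} therefore gives
\begin{equation}\label{eq:width}
\E\max_i\sum_{s=1}^mf_i(z_s)\le m\big(x+6\Rb(m)\big)\le7mx.
\end{equation}

We now bound the left side from below. Generate the sample by drawing $2m$ independent points $y_s,y_s'$ and independent signs $\sigma_s$. Take $z_s=y_s$ if $\sigma_s=1$, and $z_s=y_s'$ otherwise. Then $\sum_sf_i(z_s)=a_i+\langle\sigma,b_i\rangle$, where
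\[
a_i=\frac12\sum_s\big(f_i(y_s)+f_i(y_s')\big),\qquad b_{is}=\frac12\big(f_i(y_s)-f_i(y_s')\big)\in\Big[-\frac12,\frac12\Big].
\]
Each $a_i$ has mean zero and variance at most $m/8$, so $\Pr[a_i<-\sqrt m]\le1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the indices satisfy $a_i\ge-\sqrt m$.

For $i\ne i'$, the variables $(b_{is}-b_{i's})^2$ are independent over $s$, lie in $[0,1]$, and have mean at least $r^2/2$. By the Chernoff bound, $\|b_i-b_{i'}\|_2^2\ge mr^2/4$ except with probability $e^{-mr^2/16}\le M^{-4}$. So this holds for all pairs with probability at least $7/8$.

Both events occur with probability at least $1/2$. When they do, apply Lemma~\ref{lem:sud} to the indices with $a_i\ge-\sqrt m$. Since $\log(M/2)\le mr^2$, it gives
\[
\E_\sigma\max_i\big(a_i+\langle\sigma,b_i\rangle\big)\ge\frac{c_0}2\,r\sqrt{m\log(M/2)}-\sqrt m .
\]
Otherwise we bound the same quantity from below by $a_1$, and we have $\E|a_1|\le\sqrt m$. Comparing with \eqref{eq:width},
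\[
\frac{c_0}4\,r\sqrt{m\log(M/2)}\le7mx+2\sqrt m\le9mx.
\]
Thus $M\le2e^{C_2y}$, where $C_2=(36/c_0)^2$ and $y=mx^2/r^2\ge1$.

It remains to remove the initial assumption. Suppose $M>2e^{C_2y}$, and keep only $M_0=\lfloor2e^{C_2y}\rfloor+1\ge3$ of the hypotheses. If $C_1\ge C_2$ is large enough, then
\[
\log M_0\le(C_2+2)y\le\frac{C_1^2y}{64}\le\frac{mr^2}{64}.
\]
The first part now gives $M_0\le2e^{C_2y}$, a contradiction.
\end{proof}

\subsection{Step 3: Scale analysis}
Fix $L\ge1$ and put $\eps(n)=\Rb(n)+\sqrt{L/n}$. Note that $n\eps(n)$ is nondecreasing. For a fixed hypothesis $w$, let
\[
p_n(w)=\Pr_{O\sim P^n}\big[\Delta_O(w)<\Delta(w)/4\big]
\]
be the probability that it looks much better than it is. For a constant $K$, define
\[
\beta_n=\sup\left\{\frac{\Delta(w)}{\eps(n)}\,p_n(w)\ :\ \Delta(w)\ge K\eps(n)\right\},\qquad\text{with }\sup\emptyset=0.
\]

\begin{lemma}[Summability over all scales]\label{lem:scale}
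If $K$ is a power of two larger than an absolute constant, then $\sum_{n\in\{1,2,4,\dots\}}\beta_n\le e^{-L}$ for every $P$.
\end{lemma}

\begin{proof}
For $j\ge0$, put
\[
x_j=2^{-j},\qquad\cW_j=\{w:\Delta(w)\le x_j\},\qquad r_j=\sup_{w\in\cW_j}\ \inf_{v\in\cW_{j+2}}\rho(w,v).
\]
Each $\cW_j$ is nonempty. The number $r_j\in[0,1]$ measures the hardness of level $j$.

\emph{One level.} Let $x_{j+1}<\Delta(w)\le x_j$ and $v\in\cW_{j+2}$. Then $F(w)-F(v)\ge\Delta(w)/2$, while $F_O(w)-F_O(v)\le\Delta_O(w)$. The event defining $p_n(w)$ thus forces this empirical difference to fall below its mean by at least $\Delta(w)/4\ge x_j/8$. Apply Lemma~\ref{lem:bern} and take the infimum over $v$:
\begin{equation}\label{eq:pn}
p_n(w)\le\exp\Big(-\frac{nx_j^2}{128(r_j^2+x_j)}\Big).
\end{equation}

\emph{Summing over time.} Let $n_j$ be the least power of two with $\eps(n_j)\le x_j$, if there is one. Suppose that the hypothesis above also satisfies $\Delta(w)\ge K\eps(n)$, with $n$ a power of two. Then $n\ge K^2$, because $\Delta(w)\le1$. Moreover $\eps(n/K)\le K\eps(n)\le x_j$. So $n_j$ exists and $n=un_j$ for some $u\in\{K,2K,4K,\dots\}$.

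From now on, consider only levels for which $n_j$ exists, and put
\[
y_j=n_jx_j^2\ge L,\qquad s_j=\frac{y_j}{r_j^2+x_j}\ge\frac{y_j}2.
\]
We have $\Delta(w)/\eps(n)\le x_j\sqrt n\le\sqrt{2us_j}$. By \eqref{eq:pn}, and because $s_j\ge1/2$, for large $K$ we get
\begin{equation}\label{eq:levels}
\sum_n\beta_n\le\sum_j\ \sum_{u\in\{K,2K,4K,\dots\}}\sqrt{2us_j}\,e^{-us_j/128}\le\sum_je^{-Ks_j/256}.
\end{equation}

\emph{Easy levels.} Call level $j$ easy if $r_j^2\le4C_1x_j$. Then $s_j\ge L2^j/(4C_1+1)$. For large $K$, the easy levels contribute at most $e^{-L}/2$ to \eqref{eq:levels}.

\emph{Hard levels.} For $q\ge1$, put $r=2^{-q}$, and let $J_q$ be the set of remaining levels with $r<r_j\le2r$. For $j\in J_q$ we have $r^2\ge r_j^2/4>C_1x_j$, and hence
\begin{equation}\label{eq:sj}
s_j\ge\frac{y_j}{5r^2}\ge\frac{L4^q}5.
\end{equation}
For each $j\in J_q$, choose $w_j\in\cW_j$ at distance more than $r$ from every element of $\cW_{j+2}$. If $j'\in J_q$ and $j'\ge j+2$, then $w_{j'}\in\cW_{j+2}$, so $\rho(w_j,w_{j'})>r$.

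We rank the levels of $J_q$ \emph{from the last one backwards}: let $N_j=|\{j'\in J_q:j'\ge j\}|$. For each parity, the hypotheses $w_{j'}$ with $j'\ge j$ of that parity form an $r$-separated subset of $\cW_j$. Lemma~\ref{lem:pack} with $m=n_j$ and $x=x_j$ gives
\[
N_j\le4\exp(C_1y_j/r^2)\le4\exp(5C_1s_j).
\]
In particular $J_q$ is finite, and the $N_j$ are distinct positive integers. If $K\ge5120C_1$, then $e^{-Ks_j/512}\le(4/N_j)^2$. Using \eqref{eq:sj} for the other half of the exponent,
\[
\sum_{j\in J_q}e^{-Ks_j/256}\le e^{-KL4^q/2560}\sum_{N\ge1}\frac{16}{N^2}\le27\,e^{-KL4^q/2560}.
\]
For large $K$, the sum over $q\ge1$ is at most $e^{-L}/2$.
\end{proof}

The allocation $(\beta_n)$ of the failure probability depends on $P$. It appears only in the analysis, so the algorithm never has to identify the hard levels.

\section{Our Analysis of the Resampling Algorithms}\label{sec:analysis}
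We now prove Theorem~\ref{thm:main}. Put $L=\log(3/\delta)>1$, and fix a large absolute constant $K\ge256$ as in Lemma~\ref{lem:scale}.

For $2n\le t<4n$ we have $\eps(n)\le4\eps(t)$. It therefore suffices to show that, for each power of two $n$, the output computed at time $2n$ has excess risk at most $3K\eps(n)$, with failure probabilities summing to less than $\delta$. The almost sure statement then follows from the Borel--Cantelli lemma with $\delta=1/2$.

If $n<K^2L$, then $K\eps(n)>1$ and there is nothing to prove. For the other $n$, we show that the failure probability is at most $\beta_n+3e^{-\sqrt{nL}}$. By Lemma~\ref{lem:scale}, these bounds sum to at most
\[
e^{-L}+3\sum_{i\ge0}e^{-KL2^{i/2}}\le2e^{-L}<\delta.
\]
Below, $n\ge K^2L$ is a fixed power of two, $\eps=\eps(n)$, and $U$ is the tuple of the first $2n$ samples.

\subsection{Convergence analysis of bagging}
\begin{proof}[Proof of Theorem~\ref{thm:main} for bagging]
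For a trial $(w,O)$, put
\[
Y=\Delta(w)\cdot\mathbf 1\{\Delta(w)\ge K\eps\text{ and }\Delta_O(w)<\Delta(w)/4\}.
\]
Then $\Delta(w)\le K\eps+4\Delta_O(w)+Y$. Since $O$ is independent of $w$, we have $\E Y\le\eps\beta_n$. By Markov's inequality, $\E[Y\mid U]\le\eps$ except with probability $\beta_n$. In that case, Lemma~\ref{lem:oob} gives
\[
\mu:=\E[\Delta(w)\mid U]\le K\eps+56\Rb(n)+\eps\le(K+57)\eps.
\]
Given $U$, the excess risks of the $n$ trials are i.i.d.\ in $[0,1]$, and $\E[e^{\Delta(w)}\mid U]\le e^{2\mu}$. Their average therefore exceeds $2\mu+\eps$ with probability at most $e^{-n\eps}\le e^{-\sqrt{nL}}$. Finally, $2(K+57)\eps+\eps\le3K\eps$.
\end{proof}

\subsection{Convergence analysis of certified resampling}
We state the main estimate separately, because it is used again for fast rates.

\begin{lemma}\label{lem:cert}
Let $n$ be any power of two, let $x>232\Rb(n)$, and let $\hat w$ be the output of certified resampling at time $2n$. Then
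\[
\Pr[\Delta(\hat w)\ge x]\le3e^{-n/8}+2\sup_{w:\,\Delta(w)\ge x}p_n(w).
\]
\end{lemma}

\begin{proof}
Say that a trial \emph{passes} if its score is at most $56\Rb(n)$. The score is at most $\Delta_O(w)$, which is nonnegative. By Lemma~\ref{lem:oob} and Markov's inequality, each trial passes with probability at least $3/4$ given $U$. By Hoeffding's inequality, at least half of the trials pass, except with probability $e^{-n/8}$. When they do, the selected trial passes.

Call a trial \emph{false} if it passes and $\Delta(w)\ge x$. Given $O$, each scoring run satisfies $\Delta_O(v_i)\le2\Rb(n)$ with probability at least $1/2$. So some run does, except with probability $2^{-n}$. In that case a false trial has
\[
\Delta_O(w)\le58\Rb(n)<\Delta(w)/4.
\]
Since $O$ is independent of $w$, a trial is false with probability at most $2^{-n}+\sup_{\Delta(w)\ge x}p_n(w)$.

The selected trial is uniform in a set of size at least $n/2$. The probability that it is false is thus at most $2/n$ times the expected number of false trials. Adding the error terms gives the lemma.
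\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for certified resampling]
Apply Lemma~\ref{lem:cert} with $x=K\eps$. The supremum is at most $\beta_n/K$, and $n/8\ge\sqrt{nL}$. The failure probability is therefore at most $\beta_n+3e^{-\sqrt{nL}}$.
\end{proof}

By time $t$, bagging makes $O(t)$ calls to $A$, and certified resampling makes $O(t^2)$. If $\delta$ is known, the number of trials and the number of scoring runs in certified resampling can both be reduced to $B=O(\log(3/\delta)+\log\log(n+2))$. This only replaces $3e^{-n/8}$ by $3e^{-B/8}$ in Lemma~\ref{lem:cert}. The iterated logarithm then appears in the running time and still not in the error.

\subsection{Comparison with previous analysis}
The interval analysis of \cite{CSWY} assigns failure probability $\delta/(2i^2)$ to the $i$-th interval. Theorem~\ref{thm:fast} shows that the resulting iterated logarithm cannot be avoided in general at their rate $1/t$. At the rate $t^{-1/2}$, Lemma~\ref{lem:scale} replaces this allocation by one that costs only a constant factor. Their framework describes the unmodified streaming algorithm, whereas ours changes the algorithm and needs no information about its dynamics.

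The converse lemma of \cite{SSSS} runs the learner on fewer than $\sqrt n$ of the $n$ points, so that repeated draws are unlikely. This turns a rate $n^{-1/2}$ into a polynomially slower one. Lemma~\ref{lem:overfit} uses $n/2$ draws and controls the loss on the points already seen by a recursion. Both Step 1 and Step 2 depend on losing only a constant factor here.

We leave open whether an analogue of Theorem~\ref{thm:main} holds for improper learning, and whether $\Rb$ can always be replaced by $R$.

\appendix
\section{Details on the Upper Bound for Fast Rates}
Fast rates are usually proved under a condition that bounds variances by excess risks. Le Cam's two-point method shows that such a condition follows from the rate itself.

\begin{lemma}\label{lem:var}
Let $m\ge1$ and $x\ge R(m)+1/m$. If $\Delta(w)\le x$ and $\Delta(v)\le x$, then $\rho(w,v)\le16x\sqrt m$.
\end{lemma}

\begin{proof}
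Put $r=\rho(w,v)$. If $r<m^{-1/2}$, the claim follows from $x\ge1/m$. Otherwise, let $\eta=1/(2r\sqrt m)\le1/2$, and let $f$ be $\ell(w,\cdot)-\ell(v,\cdot)$ minus its mean. Since $|f|\le2$, the measures $dP_\pm=(1\pm\eta f)\,dP$ are probability distributions.

We have $F_{P_+}(v)+F_{P_-}(w)=F(v)+F(w)-\eta r^2$. So every $u\in\cW$ satisfies
\[
\Delta_{P_+}(u)+\Delta_{P_-}(u)\ge2F(u)-F(v)-F(w)+\eta r^2\ge\eta r^2-2x.
\]
Also $\chi^2(P_\pm^m\,\|\,P^m)=(1+\eta^2r^2)^m-1\le e^{1/4}-1$. Hence the total variation distance between $P_+^m$ and $P_-^m$ is at most $\sqrt{e^{1/4}-1}<2/3$.

Integrating over the common part of these two measures, with $u$ the output of $A$, gives $2R(m)\ge(\eta r^2-2x)/3$. Thus $r/(2\sqrt m)=\eta r^2\le8x$.
\end{proof}

\begin{proof}[Proof of item 1 of Theorem~\ref{thm:fast}]
Let $n=2^k$, and put $b=\lceil C_3\log(3(k+2)^2/\delta)\rceil$ for a large absolute constant $C_3$. Let $m=\lfloor n/b\rfloor$. If $c$ is small enough, then $m\ge m_t$ for all $2n\le t<4n$. So we may assume $m\ge1$. Put $x_0=R(m)+1/m$.

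Suppose that $x=\Delta(w)\ge x_0$ and $\Delta(v)\le x/2$. By Lemmas~\ref{lem:bern} and~\ref{lem:var}, and since $1/x\le m$,
\begin{equation}\label{eq:fast}
\Pr_{O\sim P^n}\Big[F_O(w)-F_O(v)<\frac x4\Big]\le\exp\Big(-\frac{nx^2/16}{512mx^2+x/3}\Big)\le e^{-b/8200}.
\end{equation}
In particular $p_n(w)\le e^{-b/8200}$. By Lemma~\ref{lem:cert} and $b\le n$, certified resampling has excess risk less than $\max\{x_0,233\Rb(n)\}$, except with probability $5e^{-b/8200}$.

If $\delta$ is known, use repetition and validation instead. Run $A$ on $b$ disjoint batches of size $m$ from the first $n$ samples. Output the result with the least empirical risk on the next $n$ samples. Except with probability $2^{-b}$, some result $v$ has $\Delta(v)\le2x_0$. By \eqref{eq:fast}, the probability that some result with excess risk at least $4x_0$ does as well as $v$ in validation is at most $be^{-b/8200}$.

For large $C_3$, each algorithm thus fails at this scale with probability at most $\delta/(k+2)^2$. Summing over $k\ge0$ and using $\Rb(n)\le4\Rb(t)$ completes the proof.
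\end{proof}

\section{Details on the Lower Bound}
We prove item 2 of Theorem~\ref{thm:fast}. For $x\in(0,1]$, put $\kappa(x)=R(x^{-2})/x$. The assumptions say that $\kappa\le1$ is nondecreasing, that $\kappa(x)\to0$ as $x\to0$, and that $\kappa(x)/x$ is nonincreasing.

\subsection{The construction}
Choose $x_0=1/2$ and $0<x_{k+1}\le x_k/5$ with $\kappa(x_{k+1})\le\kappa(x_k)/4$. If $R(t)=t^{-a}$, choose a geometric sequence.

Build a binary tree of closed intervals with root $[1/4,3/4]$. An interval of level $k$ has length $x_k$. Its children are its leftmost and rightmost subintervals of length $x_{k+1}$. On the middle fifth of each interval of level $k$, spread mass $\kappa(x_k)$ uniformly. These middle fifths are pairwise disjoint. Let $\mu$ be the resulting measure. An interval of level $k$ has total mass at most $\sum_{i\ge0}2^i4^{-i}\kappa(x_k)=2\kappa(x_k)$.

Let $\cW=[0,1]$ and $\cZ=\{0,1\}$. We use the proper scoring rule associated with $\mu$, as in \cite{Sch}:
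\[
\ell(w,0)=\frac1{10}\int_0^wu\,d\mu(u),\qquad\ell(w,1)=\frac1{10}\int_w^1(1-u)\,d\mu(u).
\]
These losses lie in $[0,1]$. If $P$ has mean $\theta$ and $I$ is the interval between $w$ and $\theta$, then
\begin{equation}\label{eq:excess}
\Delta_P(w)=\frac1{10}\int_I|u-\theta|\,d\mu(u).
\end{equation}

\subsection{Expectation analysis}
We claim that every interval $I$ of length $x\in(0,1]$ satisfies $\mu(I)\le13\kappa(x)$. This is clear if $x>x_0$, so let $x_{k+1}<x\le x_k$.

On a middle fifth of level $j\le k$, the density of $\mu$ is $5\kappa(x_j)/x_j\le5\kappa(x)/x$. These levels therefore contribute at most $5\kappa(x)$. Next, $I$ meets at most two intervals of level $k$, and so at most four of level $k+1$. These contribute at most $8\kappa(x_{k+1})\le8\kappa(x)$. This proves the claim.

Let $\bar z_m$ be the mean of $m$ samples, and put $e=|\bar z_m-\theta|$ and $s=m^{-1/2}$. We have $\kappa(e)\le\kappa(s)(1+e/s)$. By \eqref{eq:excess},
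\[
\E\Delta_P(\bar z_m)\le\frac{13}{10}\,\kappa(s)\Big(\E e+\frac{\E e^2}s\Big)\le\frac{13}{10}\cdot\frac34\,s\kappa(s)\le R(m).
\]
So the sample mean has rate $R$.

\subsection{Failure of strong uniform convergence}
Fix any algorithm. Choose a random branch $I_0\supset I_1\supset\cdots$ of the tree by fair coin flips, and let $\theta$ be its limit. For $k$ with $\log k\ge200$, put
\[
n_k=\Big\lceil\frac{\log k}{200x_k^2}\Big\rceil,\qquad\text{so that}\qquad\frac{\log k}{200}\le n_kx_k^2\le\frac{\log k}{100}.
\]
Let $\cG_k$ be generated by $I_0,\dots,I_k$, the first $n_k$ samples, and the internal randomness of the algorithm. These $\sigma$-algebras are increasing. Let $E_k\in\cG_{k+1}$ be the event that the midpoint of $I_k$ lies in the closed interval between $\hat w_{n_k}$ and $\theta$.

By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely $\bar z_{n_k}$ is within distance $\sqrt{(\log k)/n_k}$ of $I_k$ for all large $k$. The derivative of the log-likelihood at $u$ is $n_k(\bar z_{n_k}-u)/(u(1-u))$, and $u(1-u)\ge1/6$ on $I_0$. For these $k$, the log-likelihood therefore varies over $I_k$ by at most
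\[
6n_kx_k\Big(\sqrt{\frac{\log k}{n_k}}+x_k\Big)\le6\Big(\frac1{10}+\frac1{100}\Big)\log k\le\log k.
\]
So, given $\cG_k$, each child of $I_k$ contains $\theta$ with probability at least $1/(k+1)$. At least one of the two children makes $E_k$ occur. It follows that $\sum_k\Pr[E_k\mid\cG_k]=\infty$ almost surely. By L\'evy's conditional Borel--Cantelli lemma, almost surely $E_k$ occurs infinitely often. By Fubini's theorem, this remains true for some fixed branch, and we let $P$ have the corresponding mean $\theta$.

On $E_k$, the interval between $\hat w_{n_k}$ and $\theta$ contains half of the middle fifth of $I_k$. This half has mass $\kappa(x_k)/2$ and lies at distance at least $x_k/5$ from $\theta$. By \eqref{eq:excess} and the monotonicity of $\sqrt t\,R(t)$,
\[
\Delta_P(\hat w_{n_k})\ge\frac{x_k\kappa(x_k)}{100}=\frac{R(x_k^{-2})}{100}\ge\frac1{100}\sqrt{\frac{\log k}{200}}\;R(n_k).
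\]
This proves the first assertion.

If $R(t)=t^{-a}$, then $R(x_k^{-2})=x_k^{2a}\ge\big((\log k)/(200n_k)\big)^a$. Since $(x_k)$ is geometric, $(\log\log n_k)/\log k\to1$. This proves the second assertion. \qed

\end{document}
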